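# How Fast Do Followers Learn? Repeated Social Learning Beyond Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated social learning, rational agents receive a private signal in every period and observe the past actions of their neighbors. An agent's speed of learning is the exponent of her probability of error. Known bounds concern strongly connected networks or the slowest agent, so they say nothing about the followers in a network where information flows one way. We determine the speed of every agent on every *sequential* network, where each agent observes her predecessor and any other earlier agents. The answer is a scalar recursion that depends only on the agent's position. It holds in every equilibrium, for any finite number of states, and for a class of signals that includes Gaussian and symmetric ones. We also determine the speeds on all trees with two states and symmetric signals. For general signals, we show that the speed on an acyclic network is at most a constant times the *width* of the network, which is tight up to the constant. Finally, we show that on every network, with or without cycles, even the fastest agent loses a constant fraction of the speed that public signals would give.

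## 1. Introduction

Many decision makers learn by watching others who do not watch them back. Junior analysts read senior analysts, small firms track large firms, and the later stages of a prediction pipeline receive the labels produced by earlier stages. Each follower has her own stream of data. She sees the decisions of those ahead of her, but not their data. We study the following question.

*How fast does a rational agent learn when information reaches her through a one-way network?*

We use the model of Harel et al. (2021) and Huang et al. (2024). The latter paper asks for the equilibrium speed of learning and for its dependence on the network. It bounds the speed on strongly connected networks, using the fact that mutual imitation gives all agents the same speed. Brandl (2025) bounds the speed of the slowest agent on any network.

Neither result reaches the followers in an acyclic network. Speeds there increase along a line, and the slowest agent is one who observes nobody. To our knowledge, the speed on a one-way line had been computed only for two agents (Harel et al., 2014). It was not known whether speeds stay bounded when each agent observes all earlier agents.

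The difficulty is that a follower sees entire action histories. The times at which a neighbor changed her mind carry information, and their meaning depends on agents the follower may never observe. We avoid computing these beliefs. For lower bounds on the speed, we analyze a rule that repeats a neighbor's action and departs from it only when private data reject it. For upper bounds, we estimate the probability that nobody departs from a wrong action. We show that each agent adds to the exponent of this event an amount that *decreases with her own speed*. Along a sequential network these amounts telescope, and the two bounds meet.

**Key contributions.**

- We compute the speed of every agent on every sequential network when the signals have a hardest pair of states (Theorem 1). Observing all predecessors gives the same speed as observing only the last one.
- We compute the speeds on all trees for two states and symmetric signals, and on the line for two states and arbitrary signals (Theorem 2).
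- For general signals, we bound the speed on every acyclic network by a constant times its width (Theorem 3). In particular, speeds are bounded on all sequential networks.
- We prove that no network aggregates information efficiently for any agent (Theorem 4). With Gaussian signals, the best transitive acyclic network retains asymptotically one half of the public-signal speed (Theorem 5).

## 2. Related work

**Long-lived agents.** Harel et al. (2021) bound the speed of myopic agents on the complete network by estimating the probability of a lasting wrong consensus. Huang et al. (2024) treat forward-looking agents on strongly connected networks, and our Lemma 2 is a form of their argument. Brandl (2025) allows arbitrary strategies and uses a change of measure on a consensus history. Lemma 4 builds on the consensus arguments of Harel et al. and Brandl, but assigns a separate cost to each agent. Liu (2026) finds the exact speed on complete networks with symmetric binary signals, and shows that no network does better for its slowest agent. Rospuskova (2026) compares group learning with learning alone.

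**Agents who act once.** Acyclic networks are the standard setting of the herding literature (Banerjee, 1992; Bikhchandani et al., 1992; Acemoglu et al., 2011). There each agent has one signal and the population grows. Here the population is fixed and every agent keeps receiving signals.

**Decentralized detection.** Lines and trees of sensors that each send one designed message are studied by Tay et al. (2008) and Kanoria and Montanari (2011). Our agents choose actions in their own interest and reveal an unbounded sequence of them. We use the classical error exponents of Chernoff (1952), Hoeffding (1965) and Blahut (1974).

## 3. Speeds and Consensus Costs

**Notations.** We write $\mathrm{KL}$ for relative entropy and $z_+=\max\{z,0\}$. The relation $f\asymp g$ means that $f$ lies between two positive multiples of $g$, with constants depending only on the signal laws.

**Repeated social learning.** A state $\omega$ is drawn from a finite set $\Theta$, with $|\Theta|\ge2$, according to a prior of full support. We write $\mathsf P_\theta$ for probability given $\omega=\theta$. There are $n$ agents. In period $t=1,2,\dots$, agent $i$ receives a signal $X^{(i)}_t$ and takes an action $A^{(i)}_t$ from a finite set. She knows her own signals so far, an independent private random seed, and the earlier actions of a set $N(i)$ of other agents. Her utility $U(A^{(i)}_t,\omega)$ is not observed.

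**Assumptions:**

**(A1)** Given $\omega=\theta$, signals are independent across agents and periods, with common law $\mu_\theta$. These laws are distinct and mutually absolutely continuous, and $\log(d\mu_\theta/d\mu_{\theta'})\in L^2(\mu_\theta)$ for all $\theta,\theta'$.

**(A2)** Each state has a unique optimal action, and different states have different optimal actions. We label the optimal action in state $\theta$ by $\theta$.

Agents discount by $\delta\in[0,1)$. An *equilibrium* is a Nash equilibrium if $\delta>0$. If $\delta=0$, it is a profile in which every action maximizes current expected utility, with ties broken arbitrarily.

**Observation over a general graph.** The *ancestors* of $i$ are $i$ herself, the agents she observes, the agents they observe, and so on. A *source* observes nobody. In an acyclic network, the *depth* $h(i)$ is the number of agents on a longest observation path from a source to $i$. The *width* $w(i)$ is the largest size of a set of ancestors of $i$ in which no member is an ancestor of another.

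**Speed of learning.** The speed of agent $i$ is
$$r_i=\liminf_{t\to\infty}-\frac1t\log\mathsf P\big(A^{(i)}_t\ne\omega\big).$$
Let $C$ be the smallest Chernoff information between two signal laws, and let $D=\min_{\theta\neq\theta'}\mathrm{KL}(\mu_\theta\|\mu_{\theta'})$. An isolated agent has speed $C$. With public signals, every agent has speed $nC$.

**Definition 1 (Consensus cost).** For $\theta\neq\theta'$ and $x\ge0$, let
$$E_{\theta\theta'}(x)=\inf\{\mathrm{KL}(\nu\|\mu_\theta):\mathrm{KL}(\nu\|\mu_{\theta'})\le x\},\qquad E(x)=\min_{\theta\ne\theta'}E_{\theta\theta'}(x).$$
Set $x_0=0$, and let $x_k$ be the unique solution of
$$x_k=x_{k-1}+E(x_k).\tag{1}$$

The function $E_{\theta\theta'}$ is Hoeffding's trade-off between error exponents. An agent with speed $x$ cannot leave a consensus on $\theta'$ because of data within divergence $x$ of $\mu_{\theta'}$, since she would then err too often. If the state is $\theta$, such data occur with exponent $E_{\theta\theta'}(x)$.

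Appendix A shows that $C=x_1<x_2<\cdots$ and $D-x_k\asymp 1/k$.

We say that the signals have a *hardest pair* if $E_{\theta\theta'}=E$ on $[C,D]$ for some pair $(\theta,\theta')$. This holds when the signals are symmetric under permutations of the states. It also holds for Gaussian signals with a common covariance and any distinct means, since then $E_{\theta\theta'}(x)=\big(\sqrt{\mathrm{KL}(\mu_\theta\|\mu_{\theta'})}-\sqrt x\big)_+^2$.

## 4. Acyclic Networks

### 4.1 Sequential networks

A network is *sequential* if $N(1)=\emptyset$ and $k-1\in N(k)\subseteq\{1,\dots,k-1\}$ for every $k\geq2$. The *line* has $N(k)=\{k-1\}$. At the other extreme, each agent observes all earlier agents.

**Theorem 1 (Speed on sequential networks).** *Suppose that the signals have a hardest pair. In every equilibrium on every sequential network, agent $k$ satisfies*
$$\lim_{t\to\infty}-\frac1t\log\mathsf P\big(A^{(k)}_t\neq\omega\big)=x_k .$$

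*Proof sketch.* Agent $k$ could repeat her predecessor's action unless her own data reject it at level $e^{-tx_k}$. By (1), both ways in which this rule can fail have exponent at least $x_k$. Conversely, agents $1,\dots,k$ remain in a wrong consensus with exponent at most $E(x_1)+\dots+E(x_k)=x_k$. Appendix A gives the details. $\square$

**Remark 1.** The speed does not depend on the additional links, the prior, the utility or the discount factor. For Gaussian signals, (1) becomes $x_k=(D+x_{k-1})^2/(4D)$, with $D=4C$.

**Remark 2 (Feedback slows the last agent).** Let $n\ge2$, and let agent 1 also observe agent $n$. All agents then have a common speed $r$ by Lemma 2, and Lemma 4 gives $r\le nE(r)$. Since $x_n=\sum_{k\le n}E(x_k)>nE(x_n)$, we get $r<x_n$. This extends the two-agent comparison of Harel et al. (2014).

### 4.2 Trees

A *tree network* is an acyclic network with at most one directed path between any two agents. Here an agent must also resolve disagreement among her neighbors.

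Let $\Theta=\{0,1\}$ and $\lambda=\log(d\mu_1/d\mu_0)$, and define
$$\psi(\beta)=-\log\int e^{-\beta\lambda}\,d\mu_1,\qquad G(u,v)=\max_{0\le\beta\le1}\{\beta u+(1-\beta)v+\psi(\beta)\}.$$
We call the signals *symmetric* if $\psi(\beta)=\psi(1-\beta)$.

**Theorem 2 (Speed on trees).** *With two states and symmetric signals, in every equilibrium on a tree network the limit defining $r_i$ exists, and*
$$r_i=\min_{T\subseteq N(i)}G\Big(\sum_{j\in T}r_j,\ \sum_{j\in N(i)\setminus T}r_j\Big).\tag{2}$$
*On the line the same holds without symmetry, and $r_k=x_k$.*

*Proof sketch.* A test that uses only the neighbors' latest actions and the agent's own signals attains (2). For the converse, we show by induction that staying wrong for almost all of the first $t$ periods has the same exponent as being wrong in period $t$. Appendix B gives the details. $\square$

**Remark 3.** With symmetric signals, $G(u,v)\ge(u+v)/2+C$, with equality when $u=v$. The center of a star on $n$ agents therefore has speed at least $(n+1)C/2$, with equality for odd $n$. The root of a complete binary tree has speed exactly $C\log_2(n+1)$. The root of a complete 4-ary tree has speed of order $\sqrt n$. Thus bounded degree does not bound the speed.

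### 4.3 Arbitrary acyclic networks

The next result needs only (A1) and (A2).

**Theorem 3 (Depth and width bounds).** *Let $K=\min_{\theta\ne\theta'}\sum_{k\ge1}E_{\theta\theta'}(x_k)$. Then $K$ is finite, and $K=D$ if there is a hardest pair. In every equilibrium on an acyclic network,*
$$x_{h(i)}\le r_i\le K\,w(i).$$
*For each $w$, some acyclic network has an agent with width $w$ and speed at least $Cw/2$.*

*Proof sketch.* The ancestors of $i$ can be split into $w(i)$ chains. The agents in a chain have different depths, so their consensus costs sum to at most $K$. Appendix C gives the details. $\square$

## 5. General Networks

The star shows that one agent's speed can grow linearly in $n$. We next ask whether some network lets an agent approach the public-signal speed $nC$. Cycles are now allowed.

Let $y\in(C,D)$ solve $y=2E(y)$. Fix a pair $(\theta,\theta')$ whose Chernoff information is $C$, and put
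$$b=E_{\theta\theta'}(y)<C,\qquad \gamma=\frac{2C-b}{3C-2b}<1.$$
For Gaussian signals, $b=4(3-2\sqrt2)C$ and $\gamma<0.81$.

**Theorem 4 (No network is efficient).** *On every network, in every equilibrium, every agent satisfies $r_i\le\gamma nC+C/2$.*

*Proof sketch.* An agent who observes someone learns faster than she would alone, so she adds less than $C$ to the cost of a wrong consensus. This settles networks with few sources. If there are many sources, they can split evenly between two actions, which halves their contribution. Appendix D gives the details. $\square$

A network is *transitive* if every agent observes all her other ancestors. For acyclic networks of this kind we find the best constant.

**Theorem 5 (Transitive networks).** *With two states and Gaussian signals of common covariance, in every equilibrium on a transitive acyclic network,*
$$r_i\le (n+\sqrt n)\,C/2 .$$
*The star is transitive and attains at least $(n+1)C/2$.*

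*Proof sketch.* We assign random constant actions to the agents, one at a time, so that the exponents of the resulting history in the two states have equal expected increments. Each expected increment is at most $C/2$. Appendix E gives the details. $\square$

## 6. Numerical Illustration

The table evaluates our formulas for two states and Gaussian signals. Entries are speeds of the fastest agent, in units of $C$.

| Network | $n=3$ | $n=7$ | $n=15$ | Large $n$ |
|---|---|---|---|---|
| Sequential with feedback (upper bound, Remark 2) | 1.61 | 2.11 | 2.53 | $4n/(1+\sqrt n)^2$ |
| Any sequential network | 1.93 | 2.69 | 3.23 | tends to $4$ |
| Complete binary tree | 2 | 3 | 4 | $\log_2(n+1)$ |
| Star, $n$ odd | 2 | 4 | 8 | $(n+1)/2$ |
| Public signals | 3 | 7 | 15 | $n$ |

## 7. Discussion

**Limitations.** We do not obtain a formula for every acyclic network. Outside the cases of Theorems 1 and 2, our results are bounds. We do not know the best constant in Theorem 4. All agents are assumed to have the same signal laws.

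**Future extensions.** The proof of Theorem 5 uses transitivity to show that the evidence carried by constant action histories grows linearly in time. Proving this when some ancestors are hidden would extend the constant $1/2$ to all acyclic networks with Gaussian signals. Exact speeds for networks made of several strongly connected groups are another natural target.

## 8. Conclusion

Along a sequential network, each follower learns faster than the last and is therefore less likely to break a wrong consensus. Balancing these effects gives the exact speed when there is a hardest pair. On acyclic networks, unbounded speed requires unbounded width. On all networks, a constant fraction of the public-signal speed is lost.

## Appendix A. Proof of Theorem 1

We first collect four lemmas, which are also used in the later appendices.

Fix $\theta\ne\theta'$ and let $\lambda=\log(d\mu_\theta/d\mu_{\theta'})$. For $\beta\in[0,1]$, define
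$$\psi(\beta)=-\log\int e^{-\beta\lambda}d\mu_\theta,\qquad d\nu_\beta=e^{\psi(\beta)-\beta\lambda}d\mu_\theta.$$
By (A1), $\psi$ is twice continuously differentiable on $[0,1]$. Under $\nu_\beta$, the variable $\lambda$ has mean $\psi'(\beta)$ and variance $V(\beta)=-\psi''(\beta)>0$. Since $\psi(0)=\psi(1)=0$,
$$\begin{aligned}
f(\beta)&:=\mathrm{KL}(\nu_\beta\|\mu_\theta)=\psi(\beta)-\beta\psi'(\beta)=\int_0^\beta sV(s)\,ds,\\
g(\beta)&:=\mathrm{KL}(\nu_\beta\|\mu_{\theta'})=\psi(\beta)+(1-\beta)\psi'(\beta)=\int_\beta^1(1-s)V(s)\,ds.
\end{aligned}\tag{3}$$

**Lemma 1 (Classical properties of the Hoeffding trade-off).**

*(a) $E_{\theta\theta'}(g(\beta))=f(\beta)$. The function $E_{\theta\theta'}$ is continuous and strictly decreasing until it vanishes. Its fixed point is the Chernoff information $\max\psi$, and $E_{\theta\theta'}(x)\asymp(\mathrm{KL}(\mu_\theta\|\mu_{\theta'})-x)_+^2$.*

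*(b) If a law $Q$ on $t$ signals has $\mathrm{KL}(Q\|\mu_{\theta'}^t)\le tx$, then $\mathrm{KL}(Q\|\mu_\theta^t)\ge tE_{\theta\theta'}(x)$.*

*(c) If $0<x<\mathrm{KL}(\mu_\theta\|\mu_{\theta'})$, there is a set $B$ with $\mu_{\theta'}^t(B^c)\le e^{-tx}$ and $\mu_\theta^t(B)\le e^{-tE_{\theta\theta'}(x)}$.*

*Proof.* For $\beta\in(0,1)$,
$$(1-\beta)\mathrm{KL}(Q\|\mu_\theta^t)+\beta\,\mathrm{KL}(Q\|\mu_{\theta'}^t)=\mathrm{KL}(Q\|\nu_\beta^t)+t\psi(\beta)\ge t\big[(1-\beta)f(\beta)+\beta g(\beta)\big],$$
with equality at $Q=\nu_\beta^t$. This gives the identity in (a), and gives (b) for $0<x<g(0)$. The cases $x=0$ and $x\ge g(0)$ are immediate.

By (3), $f(\beta)\asymp\beta^2$ and $g(0)-g(\beta)\asymp\beta$. Also, $f=g$ exactly where $\psi'=0$. This proves the rest of (a).

For (c), choose $\beta$ with $g(\beta)=x$ and let $B=\{\sum_{\tau\le t}\lambda(X_\tau)\le t\psi'(\beta)\}$. Apply Markov's inequality to $e^{-\beta\sum\lambda}$ under $\mu_\theta^t$, and to $e^{(1-\beta)\sum\lambda}$ under $\mu_{\theta'}^t$. $\square$

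By (a), $E(C)=C$ and $E(x)\asymp(D-x)^2$ on $[0,D]$. The map $x\mapsto x-E(x)$ is continuous and strictly increasing, and it takes $[C,D]$ onto $[0,D]$. Hence (1) defines a sequence with $C=x_1<x_2<\dots<D$.

Put $d_k=D-x_k$. Then $d_{k-1}-d_k\asymp d_k^2$, so $d_{k-1}\asymp d_k$ and $1/d_k-1/d_{k-1}\asymp1$. Therefore $D-x_k\asymp1/k$ and
$$\sum_{k\ge1}E(x_k)=D.\tag{4}$$

**Lemma 2 (Confident agents; after Huang et al., 2024).** *There is $\kappa\in(0,1/2)$, depending only on $U$ and $\delta$, with the following properties in every equilibrium on every network.*

*(a) Almost surely, an agent whose posterior on a state $\theta$ exceeds $1-\kappa$ plays $\theta$.*

*(b) $\mathsf P(A^{(i)}_t\neq\omega)\le\kappa^{-1}\mathsf P(\hat\omega\ne\omega)$ for every estimator $\hat\omega$ based on the information of agent $i$ in period $t$.*

*Proof.* Let $\underline\Delta>0$ and $\overline\Delta$ be the smallest and largest utility losses from a wrong action. Choose $\kappa$ with $\kappa\overline\Delta<(1-\delta)(1-\kappa)\underline\Delta$.

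Consider the event that in period $t$ the posterior on $\theta$ exceeds $1-\kappa$ and the action is not $\theta$. On this event, the expected continuation loss, normalized by $1-\delta$, is at least $(1-\delta)(1-\kappa)\underline\Delta$. Playing $\theta$ forever loses at most $\kappa\overline\Delta$. The event must therefore be null, which proves (a).

Let $q$ be one minus the largest posterior probability. The conditional error probability of the action is $q$ if $q<\kappa$, and is at most $1\le q/\kappa$ otherwise. Every estimator has conditional error probability at least $q$. This proves (b). $\square$

The maximum likelihood estimator based on $t$ private signals errs with probability at most $|\Theta|e^{-tC}$. By Lemma 2, every agent has speed at least $C$.

**A comparison rule.** Fix $z\in[C,D)$. For each $\theta'$, intersect the sets from Lemma 1(c) over all $\theta\ne\theta'$. This gives a set $B_{\theta'}$ with
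$$\mu_{\theta'}^t(B_{\theta'}^c)\le|\Theta|e^{-tz},\qquad \mu_\theta^t(B_{\theta'})\le e^{-tE(z)}\quad(\theta\ne\theta').$$
Suppose that $i$ observes $j$, and let $X$ denote the first $t$ signals of $i$. In period $t+1$, let $\hat\omega=\theta'$ if $A^{(j)}_t=\theta'$ and $X\in B_{\theta'}$ for some state $\theta'$. Otherwise let $\hat\omega$ be the maximum likelihood estimate from $X$.

Let $Z_\theta$ be the set of sequences that lie in some $B_{\theta'}$ with $\theta'\neq\theta$, or whose maximum likelihood estimate is not $\theta$. Since $E(z)\le C$,
$$\begin{aligned}
\mu^t_\theta(Z_\theta)&\le2|\Theta|e^{-tE(z)},\\
\mathsf P_\theta(\hat\omega\ne\theta)&\le|\Theta|e^{-tz}+\mathsf P_\theta\big(A^{(j)}_t\ne\theta,\ X\in Z_\theta\big).
\end{aligned}\tag{5}$$

**Lemma 3 (Depth).** *In every equilibrium on an acyclic network, $r_i\ge x_{h(i)}$.*

*Proof.* The claim holds at depth one. If $h(i)=k\geq2$, then $i$ observes an agent $j$ of depth $k-1$. By acyclicity, $A^{(j)}_t$ is independent of $X$ given the state. Take $z=x_k$ in (5). By induction, the last term there has exponent at least $x_{k-1}+E(x_k)=x_k$. Now apply Lemma 2(b). $\square$

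For an infinite action history $H$, we also write $H$ for the event that play follows it. We write $H_t$ for the event that play follows it through period $t$.

**Lemma 4 (Wrong consensus).** *Consider any network and any strategies. Let $S$ be a set of agents that contains the ancestors of its members, and suppose that $r_j\ge y_j>0$ for all $j\in S$. Fix $\theta\neq\theta'$ and $\varepsilon>0$. There is a history $H$ of the agents in $S$, in which all of them play $\theta'$ from some period on, such that $\mathsf P_{\theta'}(H)>0$ and, for all large $t$,*
$$\mathsf P_\theta(H_t)\ge\exp\Big(-t\Big[\sum_{j\in S}E_{\theta\theta'}(y_j)+\varepsilon\Big]\Big).$$
*In particular, for every $i\in S$,*
$$\limsup_{t\to\infty}-\frac1t\log\mathsf P\big(A_t^{(i)}\ne\omega\big)\le\sum_{j\in S}E_{\theta\theta'}(y_j).\tag{6}$$

*Proof.* By Lemma 1(a), we can choose tilted laws $\nu_j$ and numbers $z_j$ with
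$$\mathrm{KL}(\nu_j\|\mu_{\theta'})<z_j<y_j,\qquad \sum_{j\in S}\mathrm{KL}(\nu_j\|\mu_\theta)<\sum_{j\in S}E_{\theta\theta'}(y_j)+\varepsilon/2 .$$
Fix a period $s$. Let $W$ consist of the seeds and the first $s$ signals of the agents in $S$, drawn under $\mathsf P_{\theta'}$. It determines their actions through period $s$.

For a sequence $Y$ of later signals, define the event $J_j(W,Y)$ as follows. Give the strategy of $j$ her actual information through period $s$, then the signals $Y$, and the action $\theta'$ from all her neighbors in every period after $s$. The event is that the strategy outputs $\theta'$ in every period after $s$. By induction on time, all agents in $S$ play $\theta'$ in every period after $s$ exactly when all these events hold for their actual later signals.

Independently of $W$ and of each other, draw sequences $Y_j$ with i.i.d. law $\mu_{\theta'}$ and $\tilde Y_j$ with i.i.d. law $\nu_j$. All speeds are positive, so the error probabilities are summable in time. Hence
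$$\Pr\Big(\bigcap_{j\in S}J_j(W,Y_j)\Big)\to1\quad\text{as }s\to\infty.\tag{7}$$

Fix $j$ and let $O_j=\bigcap_{l\ne j}J_l(W,Y_l)$. This event does not involve the later signals of $j$. On $O_j$, if the condition defining $J_j$ first fails in period $t$, then in actual play $A_t^{(j)}\neq\theta'$.

Let $R_t=\sum_{s<\tau\le t}\log(d\nu_j/d\mu_{\theta'})(\tilde Y_{j,\tau})$. Changing the law of $j$'s signals in periods $s+1,\dots,t$ gives
$$\Pr\big(J_j(W,\tilde Y_j)^c\big)\le\Pr(O_j^c)+\Pr(\exists t>s:R_t>z_jt)+\sum_{t>s}e^{z_jt}\,\mathsf P_{\theta'}\big(A^{(j)}_t\ne\theta'\big).$$
Each term tends to zero as $s\to\infty$:

- The first does so by (7).
- The second is the probability that a random walk with negative drift $\mathrm{KL}(\nu_j\|\mu_{\theta'})-z_j$ ever exceeds $z_js$.
- The third is the tail of a convergent series, because $z_j<r_j$.

For some $s$, therefore, all the events $J_j(W,Y_j)$ and $J_j(W,\tilde Y_j)$ hold together with positive probability. There are finitely many action histories of length $s$, so one of them has positive probability jointly with these events. Extend it by $\theta'$ to obtain $H$.

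Then $\mathsf P_{\theta'}(H)>0$. Also $Q(H)>0$, where under $Q$ agent $j$ has signal law $\mu_{\theta'}$ through period $s$ and $\nu_j$ afterwards. By the strong law under $Q$, the log-likelihood ratio of $Q$ to $\mathsf P_\theta$ over $t$ periods is $t\sum_j\mathrm{KL}(\nu_j\|\mu_\theta)+o(t)$. Thus, for large $t$,
$$\mathsf P_\theta(H_t)\ge\tfrac12Q(H)\exp\Big(-t\Big[\sum_{j\in S}\mathrm{KL}(\nu_j\|\mu_\theta)+\varepsilon/4\Big]\Big).$$
This proves the first claim. For $t>s$, every agent in $S$ errs on $H_t$ when the state is $\theta$. Letting $\varepsilon\to0$ gives (6). $\square$

We can now prove Theorem 1. Agent $j$ of a sequential network has depth $j$, so $r_j\ge x_j$ by Lemma 3. Apply (6) to the hardest pair, with $S=\{1,\dots,k\}$ and $y_j=x_j$. Its right side is $\sum_{j\le k}E(x_j)=x_k$, which matches the lower bound. $\blacksquare$

## Appendix B. Proof of Theorem 2

We use (3) with $(\theta,\theta')=(1,0)$. Let $\rho_i$ denote the numbers defined by recursion (2). For $T\subseteq N(i)$, write $u_T=\sum_{j\in T}\rho_j$ and $v_T=\sum_{j\in N(i)\setminus T}\rho_j$. Distinct neighbors of $i$ have disjoint sets of ancestors. Given the state, their histories are therefore independent of each other and of the signals of $i$.

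**The line.** Let $0\le x<D$. The maximizer in $G(0,x)$ satisfies $\psi'(\beta)=x$, so $G(0,x)=x+f(\beta)=g(\beta)$. By Lemma 1(a), $G(0,x)$ solves $z=x+E_{10}(z)$. Similarly, $G(x,0)$ solves $z=x+E_{01}(z)$. Their minimum solves $z=x+E(z)$. Hence $\rho_k=x_k<D$ on the line.

**Lower bound.** We prove $r_i\ge\rho_i$ by induction on depth. Let $p_\theta(T)$ be the probability in state $\theta$ that exactly the neighbors in $T$ play 1 in period $t-1$. By induction and independence,
$$p_0(T)\le e^{-tu_T+o(t)},\qquad p_1(T)\le e^{-tv_T+o(t)}.$$
The likelihood ratio test based on $T$ and on $t$ private signals has error probability at most
$$\sum_T\int\min\{p_0(T)\,d\mu_0^t,\ p_1(T)\,d\mu_1^t\}\le\sum_T e^{-tG(u_T,v_T)+o(t)}.$$
Here we used $\min\{p,q\}\le p^\beta q^{1-\beta}$, with the best $\beta$ for each $T$. Lemma 2(b) gives $r_i\ge\rho_i$.

The matching upper bound follows from the next lemma.

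**Lemma 5 (Persistent errors).** *Under the hypotheses of Theorem 2, fix an agent $i$, an action $a\in\{0,1\}$ and $\varepsilon>0$. There is a history $H$ of the actions of $i$, eventually equal to $a$, such that $\mathsf P_a(H)>0$ and $\mathsf P_{1-a}(H_t)\ge e^{-t(\rho_i+\varepsilon)}$ for all large $t$.*

*Proof.* We use induction on depth and treat $a=0$. The other case follows by exchanging the states. The argument covers sources, for which $N(i)$ is empty.

Choose a minimizing set $T$ in (2), and put $u=u_T$ and $v=v_T$. We may assume that $v-u>\psi'(1)=-\mathrm{KL}(\mu_0\|\mu_1)$. On the line this holds because $|v-u|<D$. With symmetric signals, $G(u,v)=G(v,u)$, so we can arrange that $v\geq u$.

It follows that the maximizer $\beta^*$ in $G(u,v)$ satisfies
$$\beta^*<1,\qquad\psi'(\beta^*)\le v-u,\qquad\rho_i=v+f(\beta^*).$$
Choose $\beta>\beta^*$ with $f(\beta)<f(\beta^*)+\varepsilon/2$. Let $m=|N(i)|$, and choose $\eta>0$ with
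$$m\eta<\min\{\varepsilon/4,\ v-u-\psi'(\beta)\}.$$

For each neighbor $j$, take the history given by the induction hypothesis with accuracy $\eta$. It is eventually 1 if $j\in T$ and eventually 0 otherwise. Let $q_\theta(t)$ be the probability in state $\theta$ that all neighbors follow these histories before period $t$. By induction and the lower bound above, there is $c>0$ such that, for large $t$,
$$q_0(t)\ge ce^{-t(u+m\eta)},\qquad ce^{-t(v+m\eta)}\le q_1(t)\le e^{-tv+o(t)}.$$

Let $Q$ be the law under which the strategy of $i$ receives these fixed histories and i.i.d. signals from $\nu_\beta$. On each finite horizon, $Q$ is absolutely continuous with respect to the true law of her information, so Lemma 2(a) applies. Her posterior log-odds for state 1 are, $Q$-almost surely,
$$\log\frac{\mathsf P(\omega=1)}{\mathsf P(\omega=0)}+\log\frac{q_1(t)}{q_0(t)}+\sum_{\tau\le t}\lambda(X_\tau^{(i)})\le t\big(u-v+m\eta+\psi'(\beta)\big)+o(t),$$
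which tends to $-\infty$.

Hence, for some $s$, with positive $Q$-probability her posterior on state 1 is at most $\kappa/2$ in all periods from $s$ on. Fix an action history through period $s$ that has positive $Q$-probability jointly with this event. Extend it by zeros to obtain $H$. Then $Q(H)>0$. Changing the law of her signals and using the strong law, we get for large $t$
$$\mathsf P_1(H_t)\ge q_1(t)\cdot\tfrac12Q(H)\,e^{-t(f(\beta)+\varepsilon/8)}\ge e^{-t(\rho_i+\varepsilon)}.$$

It remains to show that $\mathsf P_0(H)>0$. By absolute continuity, with positive true probability $H_s$ holds and her posterior on state 1 in period $s$ is at most $\kappa/2$. This posterior is a nonnegative martingale. By the maximal inequality, it stays below $\kappa$ forever with conditional probability at least $1/2$. Lemma 2(a) then gives $\mathsf P(H)>0$. Since $r_i>0$, we have $\mathsf P_1(H)=0$, and so $\mathsf P_0(H)>0$. $\square$

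For large $t$, agent $i$ errs on $H_t$ in state $1-a$. The upper limit of $-t^{-1}\log\mathsf P(A^{(i)}_t\ne\omega)$ is therefore at most $\rho_i$, and Theorem 2 follows. $\blacksquare$

## Appendix C. Proof of Theorem 3

Take a pair with $\mathrm{KL}(\mu_\theta\|\mu_{\theta'})=D$. By Lemma 1(a), $E_{\theta\theta'}\asymp E$ on $[0,D]$. Equation (4) then shows that $K$ is finite. It also shows that $K=D$ when there is a hardest pair.

The lower bound on $r_i$ is Lemma 3. For the upper bound, let $S$ be the set of ancestors of $i$, and let $(\theta,\theta')$ attain the minimum defining $K$. Lemmas 3 and 4 give
$$r_i\le\sum_{j\in S}E_{\theta\theta'}(x_{h(j)}).$$
Dilworth's theorem (1950) states that a finite partial order whose largest antichain has size $w$ can be partitioned into $w$ chains. Apply it to the ancestor relation on $S$. Agents in one chain have distinct depths, so each chain contributes at most $K$. Hence $r_i\le Kw(i)$.

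Finally, let one agent observe $w$ sources. The most common of their latest actions can be wrong only if at least $w/2$ of them err. By independence, this has probability at most $2^we^{-tCw/2+o(t)}$. Lemma 2(b) gives a speed of at least $Cw/2$. $\blacksquare$

## Appendix D. Proof of Theorem 4

With cycles, a neighbor's action may depend on the observer's own signals. The next lemma replaces the independence used in Lemma 3 by an entropy bound. Related strict improvements over learning alone appear in Liu (2026) and Rospuskova (2026).

**Lemma 6 (One neighbor).** *On every network, in every equilibrium, an agent who is not a source has speed at least $y$.*

*Proof.* Let $i$ observe $j$, and use the comparison rule with $z=y$. Fix any true state $\theta$. If $A^{(j)}_t\neq\theta$, Lemma 2(a) shows that the posterior of $j$ on $\theta$ is at most $1-\kappa$. So, for some $\theta''\ne\theta$, the likelihood ratio $d\mathsf P_\theta/d\mathsf P_{\theta''}$ on her information is at most a constant $c$. Call this event $\Lambda_{\theta''}$. The constant $c$ depends only on $\kappa$ and the prior.

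Let $F=\Lambda_{\theta''}\cap\{X\in Z_\theta\}$, and assume that it has positive probability. Put $L=-\log\mathsf P_\theta(F)$ and $Q=\mathsf P_\theta(\cdot\mid F)$. Let $Q_i$ and $Q_j$ be the laws under $Q$ of the first $t$ signals of the two agents. These signals are independent under $\mathsf P_\theta$, so
$$L=\mathrm{KL}(Q\|\mathsf P_\theta)\ge\mathrm{KL}(Q_i\|\mu_\theta^t)+\mathrm{KL}(Q_j\|\mu_\theta^t).\tag{8}$$
Since $Q_i$ is supported on $Z_\theta$, (5) shows that the first term on the right is at least $tE(y)-O(1)$.

On the information of $j$, the density of $Q$ with respect to $\mathsf P_\theta$ is at most $e^L$ and vanishes outside $\Lambda_{\theta''}$. Its density with respect to $\mathsf P_{\theta''}$ is therefore at most $ce^L$. Hence $\mathrm{KL}(Q_j\|\mu_{\theta''}^t)\le L+\log c$.

Either $L+\log c>ty$, or Lemma 1(b) shows that the second term in (8) is at least $tE(y)$. As $y=2E(y)$, both cases give $L\ge ty-O(1)$. Summing over $\theta''$ in (5), the comparison rule has error probability $O(e^{-ty})$. Lemma 2(b) completes the proof. $\square$

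We now prove Theorem 4. Let $m$ be the number of sources, and let $(\theta,\theta')$ be the pair fixed in Section 5. By Lemma 1(a), $E_{\theta\theta'}(C)=E_{\theta'\theta}(C)=C$.

Apply (6) to all agents, with $y_j=C$ for sources and $y_j=y$ for the others. This gives
$$r_i\le mC+(n-m)b.\tag{9}$$

A source has speed $C$, which satisfies the theorem because $\gamma\ge2/3$. Suppose that $i$ is not a source. Apply Lemma 4 to each source separately. Prescribe a history that is eventually $\theta$ for $\lfloor m/2\rfloor$ sources, and one that is eventually $\theta'$ for the rest. In each of the two states, the sources follow these histories through period $t$ with probability at least $e^{-t\lceil m/2\rceil(C+\varepsilon)-O(1)}$.

Given this event, $A^{(i)}_t$ is a fixed function of the seeds and the $(n-m)t$ signals of the agents who are not sources. These are independent of the event. Chernoff's theorem (1952) states that the two error probabilities of any test between $\mu_\theta^k$ and $\mu_{\theta'}^k$ sum to at least $e^{-kC-o(k)}$. Letting $\varepsilon\to0$ gives
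$$r_i\le\lceil m/2\rceil C+(n-m)C\le\Big(n-\frac m2+\frac12\Big)C.\tag{10}$$

Multiply (9) by $\alpha=C/(3C-2b)$, multiply (10) by $1-\alpha$, and add. The terms in $m$ cancel, which leaves
$$r_i\le n\big(\alpha b+(1-\alpha)C\big)+C/2=\gamma nC+C/2.\qquad\blacksquare$$

## Appendix E. Proof of Theorem 5

Here $\lambda$ has law $\mathcal N(D,2D)$ in state 1 and $\mathcal N(-D,2D)$ in state 0, and $D=4C$. Let $I(\tau)=(D-\tau)_+^2/(4D)$.

Order the agents so that ancestors come first. We assign actions $a_j\in\{0,1\}$ in this order. Let $p^{(j)}_\theta(t)$ be the probability in state $\theta$ that the strategy of $j$ outputs $a_j$ in periods $1,\dots,t$, when each neighbor $l$ is shown playing $a_l$ in every period. We maintain the property that these probabilities are positive and satisfy
$$p_0^{(j)}(t)=e^{-tu_j+o(t)},\qquad p_1^{(j)}(t)=e^{-tv_j+o(t)}.\tag{11}$$

Consider agent $j$, and put $\tau=\sum_{l\in N(j)}(v_l-u_l)$. By transitivity, $N(j)$ contains the ancestors of its members. The probability that these agents play their assigned actions before period $t$ is therefore $\prod_{l\in N(j)}p_\theta^{(l)}(t-1)$. On that event, the posterior log-odds of $j$ equal
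$$S_t-\tau t+\zeta_t,\qquad S_t=\sum_{s\le t}\lambda(X_s^{(j)}),$$
where $\zeta_t=o(t)$ is deterministic. By Lemma 2(a), there is a constant $c$ such that she plays 0 when the log-odds are below $-c$, and plays 0 only when they are at most $c$.

Suppose that $\tau>-D$ and that we choose $a_j=0$. We claim that (11) holds with $(u_j,v_j)=(0,I(\tau))$.

If the increments of $S_t$ have law $\mathcal N(z,2D)$ with $z<\tau$, the log-odds stay below $-c$ forever with positive probability. Indeed, they tend to $-\infty$ almost surely, and the first increment is unbounded below. Taking $z=-D$ gives $u_j=0$. A change of measure gives
$$p_1^{(j)}(t)\ge e^{-t(D-z)^2/(4D)-o(t)}\quad\text{for every }z<\tau.$$
The Gaussian tail bound in period $t$ gives $p_1^{(j)}(t)\le e^{-tI(\tau)+o(t)}$. This proves the claim. Symmetrically, if $\tau<D$, choosing $a_j=1$ gives $(u_j,v_j)=(I(-\tau),0)$.

We now make the choices as follows.

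- If $\tau\ge D$, take $a_j=0$. If $\tau\le-D$, take $a_j=1$. In both cases $u_j=v_j=0$.
- If $|\tau|<D$, take $a_j=0$ with probability $I(-\tau)/(I(\tau)+I(-\tau))$, and take $a_j=1$ otherwise.

In the second case, given the earlier choices, $v_j-u_j$ has mean zero and variance
$$I(\tau)I(-\tau)=\frac{(D^2-\tau^2)^2}{16D^2}\le C^2.$$
The conditional mean of $u_j+v_j$ is
$$\frac{2I(\tau)I(-\tau)}{I(\tau)+I(-\tau)}\le\sqrt{I(\tau)I(-\tau)}\le C .$$

Let $u=\sum_ju_j$ and $v=\sum_jv_j$. Then $\mathbb E(u+v)\le nC$. By orthogonality of martingale differences, $\mathbb E|u-v|\le C\sqrt n$. Some assignment therefore has
$$\max\{u,v\}=\frac{u+v+|u-v|}{2}\le\frac{(n+\sqrt n)C}{2}.$$
In each state, all agents play these actions through period $t$ with probability at least $e^{-t\max\{u,v\}-o(t)}$. The action of agent $i$ is wrong in one of the two states, so $r_i\le\max\{u,v\}$. The statement about the star is in Remark 3. $\blacksquare$
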